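# The Cost of Answering Promptly in Strategyproof Multiple-Choice Secretary Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's online auction sells $k$ identical items to $n$ randomly ordered bidders. It is strategyproof with respect to both values and timing, and it is $(1-O(1/\sqrt k))$-competitive, but it keeps bidders waiting. We determine how much waiting is needed. Suppose the $i$-th bidder must be answered by the $f(i)$-th arrival, where $f$ is nondecreasing and $f(i)\ge i$, and put $L=\sum_{i\le n/k}1/f(i)$. Among mechanisms that are strategyproof in expectation, the optimal competitive ratio is $(1+o(1))\,k/(k+L)$ as $k+L\to\infty$. For universally strategyproof mechanisms the same formula holds as $k\to\infty$, and it always holds up to a constant factor. In particular, immediate answers allow a constant ratio only when $k=\Omega(\log n)$. For fixed $f$, the ratio $1-O(1/\sqrt k)$ is attainable uniformly in $n$ if and only if $\sum_i 1/f(i)$ converges.

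## 1 Introduction

Bob has $k$ identical items to sell, and Alice provides his customers. She chooses non-negative values for $n\ge k$ named bidders, each of whom wants one item, and she chooses $n$ distinct arrival times. The bidders are matched to these times uniformly at random, and Alice then gives each a departure time. Bob knows only $n$ and $k$. On appearing, a bidder reports her value and departure time. She may lie about both, and she may appear late, but not early. Bob can deliver an item only during her reported stay. Her utility is her value if she receives an item during her true stay, and zero otherwise, less her payment.

Bob's mechanism is *strategyproof in expectation* if truthful behavior maximizes each bidder's expected utility for every fixed list of reports by the others. It is *universally strategyproof* if this holds for every outcome of Bob's coin tosses. Its *competitive ratio* is the worst-case ratio of the winners' expected total value, under truthful behavior, to the sum of the $k$ largest values.

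Hajiaghayi, Kleinberg, and Parkes [5] obtained a constant ratio in this setting. Kleinberg [7] improved it to $1-O(1/\sqrt k)$ and announced that this rate is optimal even without incentive constraints (see [9] for a proof). His underlying secretary algorithm answers each candidate on the spot, but the auction does not. A bidder who is passed over on arrival may be served when the threshold next changes, and winners are settled with only at departure. Can the auction be made as prompt as the algorithm? If not, how long must bidders wait?

A bidder's *position* is her index in the order of reported arrivals. A *schedule* is a nondecreasing function $f:\mathbb N\to\mathbb N$ with $f(i)\ge i$. A mechanism *meets* $f$ if it decides irrevocably whether the bidder in position $i$ wins no later than upon receiving the $f(i)$-th report. This is no restriction when $f(i)>n$. Throughout, we write
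$$L=\sum_{1\le i\le n/k}\frac1{f(i)},\qquad K=k+L.$$
We show that meeting the schedule effectively adds $L$ worthless bidders who must be treated as well as the $k$ best ones. For mechanisms that are strategyproof in expectation, the optimal ratio is $(1+o(1))k/K$ as $K\to\infty$ (Theorems 2.1 and 4.2). Three consequences for this class are as follows.

* **Immediate answers.** If $f(i)=i$, the optimal ratio is asymptotic to $k/(k+\ln(n/k))$ as $n\to\infty$, uniformly in $k$. For one item it is about $1/\ln n$, whereas $1/e$ is attainable with waiting [5].
* **Bounded delay.** If $f(i)=i+D$ and $k\to\infty$, the ratio $1-O(1/\sqrt k)$ is attainable exactly when $D+1\ge ne^{-O(\sqrt k)}$.
* **Guarantees independent of $n$.** If $\sum_i1/f(i)$ converges, a deterministic mechanism has ratio $1-O_f(1/\sqrt k)$ for all $n$. If the series diverges, the optimal ratio tends to zero as $n\to\infty$ for every fixed $k$. Thus deadlines of order $i\log^2 i$ suffice, and deadlines of order $i\log i$ do not.

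Immediate answers have been studied under other assumptions. Lavi and Nisan [8] consider adversarially ordered bids from a known range and obtain ratios that depend logarithmically on that range. They observe that nondecreasing prices remove the incentive to delay, and our mechanisms use this principle. For random order, Buchbinder, Jain, and Singh [2, 3] obtain constant ratios under an ex ante incentive requirement, which compares positions from the viewpoint of a candidate who does not know her own rank. Chakraborty and Gupta [4] extend that approach to matching. They also express the belief that a constant ratio is impossible when secretary candidates know their ranks. Our lower bound is an impossibility of this kind for auctions, where bidders know their values and the seller may use arbitrary transfers. To our knowledge, the trade-off between waiting and welfare in the model of [5, 7] has not been determined before.

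Our mechanisms also borrow from earlier algorithms. Their opening phase is a staggered version of the second-price sale to the sample in [5]. Their later prices use a rank proportional to elapsed time, as in [6], with a shrinking safety margin, as in [1]. The additional difficulty is that our price never falls, so an early overestimate is permanent.

## 2 Lower bound

In this section the mechanism may be randomized and may use numerical bids, names, and clock times. Payments may have either sign and may be computed after all bidders have arrived. We assume only that their expectations are finite.

**THEOREM 2.1.** *If a mechanism meets the schedule $f$ and is strategyproof in expectation, then its competitive ratio $\rho$ satisfies*
$$\rho\,\bigl(K-\ln(K/k)-4\bigr)\le k.$$

Here is the idea. Consider an early bidder who greatly outbids everyone seen before her deadline. For all the mechanism knows, she could have waited and posed as one of the $k$ best bidders, winning with probability about $\rho$. She must therefore be offered the same probability now. We construct an instance with about $L$ such bidders, all of whom turn out to be worthless.

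**LEMMA 2.2.** *Fix the reports of all bidders but one, times $t<t'\le d$, and numbers $w,\eta>0$. Let $x(v,t)$ be the probability that the remaining bidder wins if she appears at time $t$, bids $v$, and reports departure $d$. If the mechanism is strategyproof in expectation, then $x(v,t)\ge x(w,t')-\eta$ for all sufficiently large $v$.*

*Proof.* Let $\pi(v,t)$ be her expected payment, and suppose her true stay is $[t,d]$. With value $0$ she does not gain by bidding $v$, so $\pi(v,t)\ge\pi(0,t)$. With value $v$ she does not gain by appearing at $t'$ and bidding $w$, so
$$v\,x(v,t)-\pi(v,t)\ge v\,x(w,t')-\pi(w,t').$$
Hence $x(v,t)\ge x(w,t')-(\pi(w,t')-\pi(0,t))/v$. ∎

*Proof of Theorem 2.1.* Assume $\rho>0$. Fix $0<\eta<\rho/2$, and put $\rho'=\rho-2\eta$ and $N=\lceil\eta^{-1}\ln(n/\eta)\rceil$. All arrival times below lie in $\{1,\dots,n+1\}$, and everyone departs at time $n+2$.

*The instances.* Define $u_1<w_1<u_2<\dots<u_N<w_N$ inductively. Set $u_1=1$ and $w_\ell=u_\ell/\eta$. Choose $u_{\ell+1}\ge w_\ell/\eta$ so large that Lemma 2.2 holds with $v=u_{\ell+1}$ and $w=w_\ell$ whenever the other bids lie in $\{u_1,\dots,u_\ell,w_\ell\}$. This is possible because there are finitely many choices of names, times, and other bids.

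A *random level* is $\min(N,\lceil\xi/\eta\rceil)$, where $\xi$ is exponential with mean $1$. Let $P_\ell$ be the law of $u_J$, where $J$ is a random level conditioned to be at most $\ell$. We need the following property.

> (∗) Among $b\le n$ independent random levels, any specified one is at least $2$ and strictly larger than all the others with probability at least $(1-2\eta)/b$.

Indeed, the gap between the largest and second largest of $b$ exponentials is itself exponential with mean $1$. (Take the second largest to be $0$ if $b=1$.) With probability at least $1-\eta-ne^{-N\eta}\ge1-2\eta$, this gap exceeds $\eta$ and the largest is at most $N\eta$. Then the highest level is unique and at least $2$, and (∗) follows by symmetry.

For a set $T$ of $n$ arrival times, define the random instance $I_\ell(T)$ as follows. A uniformly random set of $k$ positions holds *high* bidders, of value $w_\ell$. The other positions hold *low* bidders, with independent values drawn from $P_\ell$. Names are assigned uniformly at random, and all probabilities below include this assignment.

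The distribution is invariant under permuting the bidders, so the competitive guarantee applies to it. The optimum is $kw_\ell$, and low winners contribute at most $\eta kw_\ell$. Therefore
$$\mathbf E[\text{number of high winners in }I_\ell(T)]\ge(\rho-\eta)k.\tag{2.1}$$

*Early leaders must be served.* Fix $\ell<N$ and a position $i$ with $b=f(i)\le n$. Suppose that the first $b$ arrivals occur at times $1,\dots,b$, that the $i$-th bids $u_{\ell+1}$, and that the other $b-1$ bids are independent samples from $P_\ell$. Let $\gamma(i,\ell)$ be the probability that the $i$-th bidder wins. It does not depend on later reports, because the mechanism meets $f$. We claim that
$$\gamma(i,\ell)\ge\rho'-2kb/n.\tag{2.2}$$

Consider $I_\ell(T)$ with $T=\{1,\dots,n+1\}\setminus\{i\}$. Let $h_j$ be the probability that the bidder in position $j$ wins, given that she is high. By (2.1), the average of $h_1,\dots,h_n$ is at least $\rho-\eta$. Hence some $j\ge b$ has $h_j\ge\rho-\eta-b/n$.

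Condition on this bidder being high. Move her arrival from time $j+1$ to the vacant time $i$, and change her bid to $u_{\ell+1}$. By the choice of $u_{\ell+1}$, she now wins with probability at least $h_j-\eta$. She is now in position $i$, and the first $b$ arrivals occur at times $1,\dots,b$. With probability at least $1-kb/n$, the other $b-1$ of these bidders are all low. Conditional on this event, their values are independent samples from $P_\ell$. Thus $h_j-\eta\le\gamma(i,\ell)+kb/n$, which gives (2.2).

*Counting the winners.* Now run the mechanism on $I_N(\{1,\dots,n\})$. Put $z=\rho'n/(3k)$ and $A=\{i:f(i)\le z\}$. Fix $i\in A$, and write $b=f(i)$ and $y=kb/n\le\rho'/3$.

The first $b$ bidders are all low with probability at least $1-y$, and in that case their levels are independent random levels. Condition further on the $i$-th having level $\ell+1$ and the others having levels at most $\ell$. She then wins with probability $\gamma(i,\ell)$. By (∗) and (2.2), position $i$ holds a low winner with probability at least
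$$(1-y)\,\frac{1-2\eta}{b}\,(\rho'-2y)\ \ge\ (1-2\eta)\left(\frac{\rho'}{f(i)}-\frac{3k}{n}\right).$$
Since $|A|\le z$, the terms $3k/n$ sum to at most $\rho'$. The positions outside $A$ contribute at most
$$\sum_{i\le n/k}\frac1{\max(i,z)}\le\int_0^{n/k}\frac{dt}{\max(t,z)}=1+\ln(3/\rho')$$
to $L$. So the expected number of low winners is at least $(1-2\eta)\rho'(L-2-\ln(3/\rho'))$. There are at most $k$ winners in all, so adding (2.1) gives
$$(1-2\eta)\,\rho'\,\bigl(K-2-\ln(3/\rho')\bigr)\le k.\tag{2.3}$$

Letting $\eta\to0$ yields $\rho(K-2-\ln(3/\rho))\le k$. If $\rho>k/K$, then $2+\ln(3/\rho)<4+\ln(K/k)$, and the theorem follows. If $\rho\le k/K$, the theorem is immediate. ∎

The obstruction does not require enormous values. Suppose payments are non-negative and truthful bidders have non-negative expected utility. Then $v\ge w/\eta$ suffices in Lemma 2.2, so all values can be taken in $[1,\eta^{-2N}]$. For fixed $\eta$ this range is polynomial in $n$. Taking $\eta=\rho/4$ in (2.3) shows that a constant ratio $\rho$ on this range already forces $L=O_\rho(k)$.

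## 3 Algorithm

We first describe a selling algorithm with a supply of $s$ items and analyze it on truthful reports. Section 4 proves that it is strategyproof and reduces the supply to $k$. Ties between bids, and between reported arrival times, are broken by name. Each price is either another bidder's bid, which must be beaten in this order, or the default price $0$, which every bid beats.

Besides $s$, the algorithm has two parameters: an integer target $\kappa$ with $1\le\kappa\le n$, and a real scale $M$ with
$$M\ge\kappa+\sum_{i\le n/\kappa}1/f(i).\tag{3.1}$$
Put $\lambda=1+\ln(M/\kappa)$ and $m=\lfloor n/(\kappa M)\rfloor$. Note that $\kappa\lambda\le M$. For $j\ge0$ define
$$\tau_j=2^{-j-1},\qquad\lambda_j=\lambda+2(j+1),\qquad\sigma_j=\sqrt{2\kappa\lambda_j/\tau_j}+2\lambda_j/\tau_j.$$
The last choice ensures that
$$\tau_j\sigma_j^2\ge2\lambda_j(\kappa+\sigma_j).\tag{3.2}$$
*Block $j$* consists of the positions in $(n\tau_j,2n\tau_j]$. For $i$ in block $j$, put $r_i=\lceil(\kappa+\sigma_j)i/n\rceil$. Finally, let $g(i)=\min(f(i),m)$ for $i\le m$, and $g(i)=i$ for $i>m$. Then $g$ is nondecreasing and $i\le g(i)\le f(i)$.

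Bidders are served in order of position. The bidder in position $i$ is served at the $g(i)$-th arrival, at the following price.

* If $i\le m$, her price is the highest of the first $g(i)$ bids other than her own.
* Later bidders face a running price, which starts at the highest of the first $m$ bids. Just before position $i>m$ is served, it is raised to the $r_i$-th highest of the first $i-1$ bids, if that bid exists and is higher.

She receives an item and pays her price if she is still present, her bid beats the price, and an item remains. Otherwise she gets nothing and pays nothing. The algorithm meets $f$, and it settles allocation, delivery, and payment at the same moment.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, if (3.1) holds and $s\ge M+C\sqrt{M\lambda}$, then the winners' expected total value is at least $1-O(1/\sqrt M)$ times the sum of the $\kappa$ largest values.*

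We use a standard form of the Chernoff bound (cf. [10]). Say that a sum $X=\sum_lX_l$ of indicators is *$\mu$-bounded* if there are $q_l\ge0$ with $\sum_lq_l\le\mu$ and $\mathbf E\prod_{l\in F}X_l\le\prod_{l\in F}q_l$ for every index set $F$. For $\theta\ge 0$, expanding $\prod_l(1+(e^\theta-1)X_l)$ gives $\mathbf Ee^{\theta X}\le\exp(\mu(e^\theta-1))$. Hence, for $y>\mu>0$ and $\theta=\ln(y/\mu)$,
$$\Pr(X\ge y)\le\mathbf Ee^{\theta(X-y)}\le\exp\left(-\int_\mu^y\frac{y-t}{t}\,dt\right)\le\exp\left(-\frac{(y-\mu)^2}{2y}\right).\tag{3.3}$$

We first show that the price seldom rises too far. For $a\le\kappa$, let $B_a$ be the event that, for some $i>m$, at least $r_i$ of the $a$ best bidders are among the first $i$ arrivals.

**LEMMA 3.2.** $\sum_{a=1}^\kappa\Pr(B_a)\le2\kappa/\sqrt M$.

*Proof.* Fix $a$, and let $S_i$ count the $a$ best bidders among the first $i$ arrivals. Given the set of the first $i$ arrivals and the order of the later ones, the $i$-th arrival is uniform in that set. So $S_i/i$ is a martingale as $i$ decreases, a familiar fact about sampling without replacement (cf. [11]).

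Let $b>n\tau_j$ be the first position of a nonempty block $j$. Any $h$ specified bidders are all among the first $b$ with probability at most $(b/n)^h$, so $S_b$ is $(ab/n)$-bounded. If $S_i\ge r_i$ for some $i$ in the block, then $\max_{i\ge b}bS_i/i\ge y$, where $y=(\kappa+\sigma_j)b/n$. Apply Doob's maximal inequality to $\exp(\theta bS_i/i)$, and then (3.3) and (3.2). The probability of this event is at most
$$\exp\left(-\frac{\tau_j(\sigma_j+\kappa-a)^2}{2(\kappa+\sigma_j)}\right)\le\exp\left(-\lambda_j-\frac{2\lambda_j(\kappa-a)}{\sigma_j}\right).$$
The sum over $a\le\kappa$ is a geometric series, bounded by
$$e^{-\lambda_j}\left(1+\frac{\sigma_j}{2\lambda_j}\right)\le e^{-\lambda}\tau_j^2\cdot\frac{3\sqrt\kappa}{\tau_j}.$$
Since $\sum_j\tau_j=1$ and $e^{-\lambda}=\kappa/(eM)$, the sum over all blocks is at most $3\kappa^{3/2}/(eM)\le2\kappa/\sqrt M$. ∎

Next we bound the demand. Let $R_l$ be the rank of the $l$-th bid among the first $l$ bids. The variables $R_l$ are independent, and $R_l$ is uniform on $\{1,\dots,l\}$. Call a position $l\le m$ a *candidate* if its bid is the highest of the first $g(l)$. Call a position $l>m$ a candidate if $R_l\le r_l$. Every sale is made to a candidate. For $i>m$, let $Z_i$ count the candidates before position $i$. This count depends only on the relative order of the first $i-1$ bids.

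**LEMMA 3.3.** *For an absolute constant $C_1$, the variable $Z_i$ is $\mu_i$-bounded, where*
$$\mu_i=M-\kappa(1-i/n)+C_1\sqrt M.$$

*Proof.* Whether $l$ is a candidate is determined by $R_l,\dots,R_{g(l)}$. If $l<l'\le g(l)$, then $l$ and $l'$ cannot both be candidates, since each bid would have to beat the other. For a set of positions containing no such pair, the candidacy events depend on disjoint sets of ranks and are independent. It therefore suffices to prove $\mathbf EZ_i\le\mu_i$.

The first $m$ positions contribute $\sum_{l\le m}1/g(l)\le M-\kappa+1$, by (3.1). A later position $l$ in block $j$ contributes at most $r_l/l\le(\kappa+\sigma_j)/n+1/l$. Block $j$ has at most $2n\tau_j$ positions. Since $m+1>n/M^2$, it contains a position beyond $m$ only if $j<2\log_2M$. Hence the later positions contribute at most
$$\frac{\kappa i}{n}+\sum_{j<2\log_2M}\left(2\sqrt{2\kappa\lambda_j\tau_j}+4\lambda_j\right)+1+2\ln M.$$
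We have $\kappa\lambda_j\le(2j+3)M$, so the square roots sum to $O(\sqrt M)$. The terms after them total $O(\log^2(2M))$, which is also $O(\sqrt M)$. ∎

*Proof of Theorem 3.1.* Let $a\le\kappa$. The $a$-th best bidder wins unless one of the following occurs:

1. one of the $\kappa$ best bidders is among the first $m$ arrivals;
2. the event $B_a$;
3. she arrives in a position $i>m$ with $Z_i\ge s$.

Indeed, if the first two events fail, she is served on arrival and beats the running price. If the third also fails, an item remains for her.

The first event has probability at most $\kappa m/n\le1/M$.

For the third, choose $C>C_1$ with $(C-C_1)^2\ge2(1+C)$, and put $y=M+C\sqrt{M\lambda}\le(1+C)M$. Then $y-\mu_i\ge(C-C_1)\sqrt{M\lambda}+\kappa(1-i/n)$, so (3.3) gives
$$\Pr(Z_i\ge s)\le\exp\left(-\lambda-\frac{\kappa^2(1-i/n)^2}{2(1+C)M}\right).$$
Conditioning on the bidder being in position $i$ leaves the relative order of her predecessors uniform, so it does not change the law of $Z_i$. Averaging over $i$ and comparing with a Gaussian integral, we find that the third event has probability at most
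$$e^{-\lambda}\left(1/n+O(\sqrt M/\kappa)\right)=O(1/\sqrt M).$$

Finally, let $v_1\ge\dots\ge v_\kappa$ be the largest values. Since $\Pr(B_a)$ is nondecreasing in $a$, Chebyshev's sum inequality and Lemma 3.2 give
$$\sum_{a\le\kappa}v_a\Pr(B_a)\le\frac2{\sqrt M}\sum_{a\le\kappa}v_a.\tag{3.4}$$
Adding the three losses proves the theorem. ∎

## 4 Strategyproof mechanisms

It will be useful to allow some bidders to be declared *ineligible* in advance, by name. They never win, but their arrivals and bids count as usual in determining positions and prices.

**LEMMA 4.1.** *For any parameters and any fixed set of ineligible bidders, the algorithm of Section 3 is strategyproof.*

*Proof.* Fix an eligible bidder and the reports of the others. Suppose she appears at time $t$, in position $i$. Her price depends only on $i$ and the others' bids. For $i\le m$ it is the highest of the first $g(i)-1$ other bids. For $i>m$ it is the running price computed from the first $i-1$ other bids, which is at least the highest of the first $m$. Thus her price is nondecreasing in $t$. She is served at the later of $t$ and the arrival time of the $(g(i)-1)$-th other bidder, or at $t$ if $g(i)=1$. This time is also nondecreasing in $t$.

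Truthful behavior yields non-negative utility. So consider a deviation that yields positive utility. Under it she receives an item during her true stay, at a price strictly below her value. Had she been truthful, she would have been served no later, hence while present, and at no higher a price. It remains to show that an item would have been available.

Let $i$ be her truthful position, and consider a position $l<i$ in the truthful run. If $g(l)\ge i$, then $i\le m$ and her bid is among those that determine the price for position $l$. Her bid beats the first $g(i)-1$ other bids, including the one in position $l$, so that bidder loses. If $g(l)<i$, then position $l$ is served before her report is received in either run, and the outcome is the same in both.

Hence every sale that precedes her in the truthful run also precedes her in the deviating run. An item remained for her in the deviating run, so one remains in the truthful run. ∎

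**THEOREM 4.2.** *For every $n\ge k\ge1$ and every schedule $f$, there are mechanisms with supply $k$ that meet $f$ and have the following guarantees. All implied constants are absolute.*

*(a) If $L\le k/3$, a deterministic strategyproof mechanism has ratio at least $1-L/k-O(1/\sqrt k)$.*

*(b) A mechanism that is strategyproof in expectation has ratio at least*
$$\frac kK\left(1-O\left(\sqrt{\frac{1+\ln(K/k)}{K}}\right)\right).$$

*(c) A universally strategyproof mechanism has ratio at least*
$$\frac kK\cdot\max\left\{\Omega(1),\ 1-O\left(\sqrt{\frac{\ln(k+1)}{k}}\right)\right\}.$$

*In all three, losers pay nothing, and each winner pays between zero and her bid.*

*Proof.* (a) We may assume that $k$ exceeds a suitable absolute constant, since otherwise the bound is vacuous. Take
$$s=k,\qquad M=k-2C\sqrt k,\qquad\kappa=\lfloor M-L-2\rfloor\ge k/2.$$
Then $\sum_{n/k<i\le n/\kappa}1/f(i)\le1+\ln2<2$, so (3.1) holds. Also $\lambda<2$, so $M+C\sqrt{M\lambda}\le k$. The $\kappa$ largest values make up at least a fraction $\kappa/k=1-L/k-O(1/\sqrt k)$ of the optimum. Now apply Theorem 3.1 and Lemma 4.1.

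(b) Take $\kappa=k$, $M=K$, and $s=\lceil K+C\sqrt{K\lambda}\rceil$. Secretly draw a uniformly random $k$-element subset $W$ of $\{1,\dots,s\}$. Simulate the algorithm, and carry out its $h$-th sale, including the payment, only if $h\in W$.

The simulation does not depend on $W$. So for any fixed reports, each bidder's expected utility is $k/s$ times her utility in the simulation, and the same is true of the winners' total value. Lemma 4.1 gives strategyproofness in expectation. Theorem 3.1 gives the ratio $(k/s)(1-O(1/\sqrt K))$, which is the stated bound.

(c) Take $\kappa=s=k$ and $M=\max(K,144)$, and put $\mu=M+C_1\sqrt M$. Make each bidder eligible independently with probability $p$. By Lemma 4.1, the mechanism is universally strategyproof.

Let $Z_i'$ count the eligible candidates before position $i>m$. By Lemma 3.3 it is $p\mu$-bounded. Put $\beta=\max_i\Pr(Z_i'\ge k)$. If the $a$-th best bidder is eligible, she wins unless one of the three events in the proof of Theorem 3.1 occurs, with $Z_i'$ in place of $Z_i$. These events are jointly independent of her own eligibility, and the third has probability at most $\beta$. By (3.4), the ratio is at least
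$$p\,(1-3/\sqrt M-\beta).$$

With $p=k/(4\mu)$, Markov's inequality gives $\beta\le1/4$, so the ratio is at least $p/2=\Omega(k/K)$. For $k\ge144$ we may instead take $p=(k-2\sqrt{k\ln k})/\mu$. Then $M=K$, and (3.3) gives $\beta\le k^{-2}$. The ratio is at least $(k/K)(1-O(\sqrt{(\ln k)/k}))$. Use whichever choice has the better guarantee. ∎

We finish by deducing the statements in the introduction. Theorem 2.1 bounds every ratio by $O(k/K)$, and by $(1+o(1))k/K$ as $K\to\infty$. Part (b) matches the latter bound. Part (c) matches it as $k\to\infty$, and is always within a constant factor. We have not determined the leading constant for universally strategyproof mechanisms when $k$ stays bounded.

Since $\ln(K/k)\le L/k$, Theorem 2.1 also gives $L(1-1/k)\le k/\rho-k+4$. Together with part (a), this shows that as $k\to\infty$ the ratio $1-O(1/\sqrt k)$ is attainable exactly when $L=O(\sqrt k)$. For $f(i)=i+D$ we have
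$$L=\ln\left(1+\frac{n}{k(D+1)}\right)+O(1),$$
which gives the claims about immediate answers and bounded delay. Finally, for a fixed schedule, $L$ is bounded if $\sum_i1/f(i)$ converges. If the series diverges, $L$ tends to infinity with $n$ for each fixed $k$.
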